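\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\spr}{spr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\def\oprocend{\hfill$\square$}
\def\oprocendbis{\hfill$\blacksquare$}

\title{\LARGE\bf The Stability Threshold of the Relaxed ADMM over Lossy Networks:\\ an Effective Resistance Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The relaxed ADMM (R-ADMM) of Bastianello, Todescato, Carli and Schenato solves convex consensus problems under random packet losses when its step size satisfies $0<\alpha<1$. Their simulations suggest that losses make larger steps admissible. We prove that this holds for all convex costs and all penalties. On a graph without bridges, the algorithm converges almost surely for $0<\alpha\le 2/(2-p(1-R_{\max}))$, where $p$ is the loss probability and $R_{\max}$ is the largest effective resistance of an edge. Conversely, this interval cannot be extended past the value obtained by replacing $R_{\max}$ with the average resistance: we construct strongly convex quadratic costs for which the primal iterates are almost surely unbounded. The two bounds give the exact threshold on cycles, complete graphs, and every other edge-transitive graph containing a cycle. Finally, convergence beyond $\alpha=1$ persists on heterogeneous links with unbounded random delays of finite mean.
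\end{abstract}

\section{Introduction}\label{sec:intro}
In many estimation, control and learning tasks, the nodes of a network must agree on a solution of
\begin{equation}\label{eq:problem}
\min_{x\in\R^n}\sum_{i=1}^N f_i(x),
\end{equation}
where the convex cost $f_i$ is private to node $i$. The Alternating Direction Method of Multipliers (ADMM) suits this task because it handles nonsmooth costs with constant parameters. On wireless networks, however, some messages never arrive, and one needs to know which parameters remain safe.

The first answer for the relaxed ADMM (R-ADMM) is due to Bastianello, Todescato, Carli and Schenato \cite{source}. They prove almost sure convergence under i.i.d.\ losses for every penalty $\rho>0$ and every step size $\alpha\in(0,1)$, by reduction to randomized fixed-point iterations \cite{bianchi,combettes}. Later, \cite{tac} adds asynchronous activations and a local linear rate, and \cite{dot} obtains a global linear rate under metric subregularity. Both keep the restriction $\alpha<1$. In the closely related primal-dual method of multipliers, the value $\alpha=1$ is treated for strongly convex differentiable costs \cite{sherson,jordan}.

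A second line of work deals with delays. The step sizes of \cite{arock,hannah,wu} decrease as the delays grow. Delay-free parameters are obtained in \cite{degas} for averaged operators on a master-worker architecture.

These results do not explain an observation made in \cite{source} and again in \cite{partition}: in simulations the R-ADMM converges for some $\alpha>1$, and the admissible range grows with the loss probability $p$. An explanation is left open in \cite{source}. It cannot rest on nonexpansiveness alone, which does not guarantee convergence even at $\alpha=1$.

In this paper we explain and quantify the effect. Consider a connected graph with $N$ nodes, $M$ edges and at least one cycle. Let $\bar\alpha$ be the largest number such that the convergence theorem of \cite{source} holds for all $\alpha\in(0,\bar\alpha)$. We prove that
\[
\frac{2}{2-p\,(1-R_{\max})}\;\le\;\bar\alpha\;\le\;\frac{2}{2-p\,\bigl(1-\frac{N-1}{M}\bigr)},
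\]
where $R_{\max}$ is the largest effective resistance of an edge. The two sides agree whenever all edges have the same resistance. The lower bound holds because part of the error caused by a lost packet circulates around the cycles of the graph and never reaches the primal variables. The same argument covers unbounded random delays. The upper bound takes more work, since growth of second moments does not rule out almost sure convergence.

Section~\ref{sec:background} recalls circulations and resistances, and Section~\ref{sec:problem} describes the problem and the algorithm. Section~\ref{sec:lossy} states the results, Section~\ref{sec:examples} evaluates them on some graphs, and Section~\ref{sec:conclusions} lists what remains open. The proofs are collected in the Appendices.

\section{Background on Circulations}\label{sec:background}
Throughout, $\mathcal G=(\mathcal V,\mathcal E)$ is a connected simple graph with $N\ge2$ nodes and $M$ edges. Node $i$ has neighbors $\mathcal N_i$ and degree $d_i$. Each edge gives two \emph{arcs} $(i,j)$ and $(j,i)$, and $\mathcal A$ is the set of all $2M$ arcs.

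\begin{defn}[Circulations]
A vector $w\in(\R^n)^{\mathcal A}$ is a \emph{circulation} if $w_{ij}=-w_{ji}$ on every arc and $\sum_{j\in\mathcal N_i}w_{ji}=0$ at every node. We write $\C$ for the space of circulations and $\Pi$ for the orthogonal projection onto $\C^\perp$.\oprocend
\end{defn}

On each of the $n$ coordinates, $\Pi$ acts as the same $2M\times2M$ matrix, which we also call $\Pi$.

\begin{defn}[Loop resistance]
Given weights $r_e>0$, $e\in\mathcal A$, let $\|w\|_r^2=\sum_e r_e\|w_e\|^2$. The \emph{loop resistance} $\Lambda_e(r)$ is the minimum of $\|w\|_r^2$ over the scalar circulations with $w_e=1$. It is $+\infty$ if $e$ lies on a bridge, that is, on an edge contained in no cycle.\oprocend
\end{defn}

Let $R_e\in(0,1]$ be the effective resistance between the endpoints of $e$ when all edges are unit resistors. Thomson's principle and the parallel law \cite[Ch.~2]{lyons} give, for unit weights,
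\begin{equation}\label{eq:resistance}
\Lambda_e(\mathbf 1)=\frac{2}{1-R_e},\qquad \Pi_{ee}=1-\frac1{\Lambda_e(\mathbf 1)}=\frac{1+R_e}{2}.
\end{equation}
Thus $R_{\max}=\max_eR_e$ is less than one exactly when there are no bridges. By Foster's theorem \cite{foster}, the average of the $R_e$ is $\bar R=(N-1)/M$.

\section{Distributed Consensus Optimization}\label{sec:problem}
\subsection{Problem Formulation}
We study \eqref{eq:problem} under the usual saddle point hypothesis of the ADMM.

\begin{assumption}\label{ass:costs}
The costs $f_i:\R^n\to\R\cup\{+\infty\}$ are closed, proper and convex, and $0\in\sum_i\partial f_i(x^*)$ for some $x^*$.\oprocend
\end{assumption}

For finite-valued convex costs this only says that \eqref{eq:problem} has a solution, which need not be unique.

\subsection{The R-ADMM Operator}
In the implementation of \cite{source}, node $i$ stores a vector $z_{ji}\in\R^n$ for each neighbor $j$. It computes
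\begin{equation}\label{eq:x}
x_i(z)=\argmin_x\Big\{f_i(x)-\Big\langle\sum_{j\in\mathcal N_i}z_{ji},x\Big\rangle+\frac{\rho d_i}{2}\|x\|^2\Big\}
\end{equation}
and sends to $j$ the packet
\begin{equation}\label{eq:T}
(Tz)_{ij}=-z_{ji}+2\rho x_i(z).
\end{equation}
The map $T$ is the Peaceman-Rachford operator of the dual problem. On a reliable network the R-ADMM is $z(k+1)=(1-\alpha)z(k)+\alpha Tz(k)$, and $\alpha=1/2$ gives the classical ADMM.

\begin{lemma}\label{lem:T}
Under Assumption~\ref{ass:costs}:
\begin{itemize}
\item[(i)] the maps $x_i$ are continuous and $T$ is nonexpansive;
\item[(ii)] $T$ has a fixed point, and at every fixed point all the $x_i$ equal one solution of \eqref{eq:problem};
\item[(iii)] for $w\in\C$ we have $x_i(z+w)=x_i(z)$, $T(z+w)=Tz+w$ and $\langle z-Tz,w\rangle=0$.\oprocend
\end{itemize}
\end{lemma}

A short proof is in Appendix~\ref{app:lemma}. Items (i) and (ii) are standard. The existence of auxiliary components that do not affect the primal variables is also known, and is used in \cite{li} to protect privacy. Here we use it for stability.

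\section{Distributed R-ADMM over Lossy Networks}\label{sec:lossy}
Write $x_i(k)=x_i(z(k))$ and $y(k)=Tz(k)$, with the convention $y(k)=z(0)$ for $k<0$. If $L_e(k)=1$, arc $e$ delivers nothing at time $k$. If $L_e(k)=0$, it delivers the packet computed $\tau_e(k)$ steps earlier. The receiver sets
\begin{equation}\label{eq:alg}
z_e(k+1)=\begin{cases}(1-\alpha)z_e(k)+\alpha\,y_e(k-\tau_e(k)),&L_e(k)=0,\\ z_e(k),&L_e(k)=1.\end{cases}
\end{equation}
No acknowledgments or time stamps are used. As in \cite{hannah}, we model the age of the information as independent over time, which includes fixed latencies.

\begin{assumption}\label{ass:general}
The variables $L_e(k)\in\{0,1\}$ and $\tau_e(k)\in\{0,1,2,\dots\}$ are mutually independent, and their laws do not depend on $k$. Moreover $p_e=\mathbb P[L_e=1]<1$ and $\bar\tau_e=\E\tau_e<\infty$. We set $q_e=1-p_e$.\oprocend
\end{assumption}

In the following special case, \eqref{eq:alg} is Algorithm~3 of \cite{source} under the loss model of that paper.

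\begin{assumption}\label{ass:uniform}
Assumption~\ref{ass:general} holds with $\tau_e\equiv0$ and $p_e=p\in(0,1)$ on every arc. We set $q=1-p$.\oprocend
\end{assumption}

\begin{defn}[Safe step size]
Given the graph and the laws of the links, $\alpha>0$ is \emph{safe} if the following holds for every $n$, all costs satisfying Assumption~\ref{ass:costs}, every $\rho>0$ and every $z(0)$. With probability one, all the $x_i(k)$ converge to a common, possibly random, solution of \eqref{eq:problem}.\oprocend
\end{defn}

In these terms, \cite[Proposition~3]{source} says that every $\alpha\in(0,1)$ is safe under Assumption~\ref{ass:uniform}.

\subsection{Convergence}
Our first result is proved in Appendix~\ref{app:general}.

\begin{prop}\label{pr:general}
Let Assumption~\ref{ass:general} hold, let $\alpha>0$, and set $r_e=1/(\alpha q_e)+\bar\tau_e$. If
\begin{equation}\label{eq:condition}
\alpha<1+\frac{p_e}{q_e\Lambda_e(r)}\qquad\text{for every }e\in\mathcal A,
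\end{equation}
then $\alpha$ is safe, and $z(k)$ converges almost surely to a fixed point of $T$.\oprocend
\end{prop}

\begin{remark}
Condition \eqref{eq:condition} always holds for $\alpha\in(0,1)$, so the whole range of \cite{source} survives delays with any finite mean. If there are no bridges and all $p_e>0$, it also holds in a neighborhood of $\alpha=1$. For identical links it reads
\[
(\alpha-1)(1+\alpha q\bar\tau)<\tfrac12\,\alpha p\,(1-R_{\max}).
\]
Thus delays reduce the guaranteed gain but do not cancel it.\oprocend
\end{remark}

Without delays the boundary value is safe as well. Define
\[
\Theta_p(R)=\frac{2}{2-p(1-R)}.
\]

\begin{prop}\label{pr:uniform}
Let Assumption~\ref{ass:uniform} hold and let $\mathcal G$ have no bridges. Then every $\alpha$ with $0<\alpha\le\Theta_p(R_{\max})$ is safe.\oprocend
\end{prop}

The proof is in Appendix~\ref{app:uniform}.

\subsection{Divergence and the Exact Threshold}
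The next result, proved in Appendix~\ref{app:converse}, concerns the sample paths of the primal variables $x(k)=(x_1(k),\dots,x_N(k))$.

\begin{prop}\label{pr:converse}
Let Assumption~\ref{ass:uniform} hold and let $\mathcal G$ contain a cycle. There is a nonempty open interval $\mathcal I\subset(0,\infty)$, with $\inf\mathcal I\le\Theta_p(\bar R)$, that has the following property. For every $\alpha\in\mathcal I$ and $\rho>0$ there are a dimension $n$ and positive definite quadratic forms $f_1,\dots,f_N$ on $\R^n$ such that, for Lebesgue-almost every $z(0)$,
\[
\limsup_{k\to\infty}\frac1k\log\|x(k)\|>0
\]
with probability one.\oprocend
\end{prop}

Let $\bar\alpha$ be the supremum of the numbers $\alpha'$ such that every $\alpha\in(0,\alpha')$ is safe. Propositions~\ref{pr:general}--\ref{pr:converse} combine immediately into our main result.

\begin{prop}\label{pr:main}
Let Assumption~\ref{ass:uniform} hold and let $\mathcal G$ contain a cycle. Then
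\[
\Theta_p(R_{\max})\le\bar\alpha\le\Theta_p(\bar R).
\]
If all edges have the same effective resistance, in particular if $\mathcal G$ is edge-transitive, then
\begin{equation}\label{eq:exact}
\bar\alpha=\frac{2M}{2M-p\,(M-N+1)}.
\end{equation}
In this case every $\alpha\in(0,\bar\alpha]$ is safe and, for some $\varepsilon>0$, no $\alpha\in(\bar\alpha,\bar\alpha+\varepsilon)$ is safe.\oprocend
\end{prop}

\begin{remark}\label{rem:scope}
The threshold is a worst case over the costs, and the dimension in Proposition~\ref{pr:converse} may be large. A particular problem, such as the scalar ones simulated in \cite{source}, may tolerate larger steps. Also, in the case \eqref{eq:exact} we prove almost sure divergence only on an interval to the right of $\bar\alpha$. Mean-square instability holds for every $\alpha>\bar\alpha$. Indeed, take $n=1$, let $f_1$ be the indicator of $\{0\}$, and let the other costs be zero. Then $T$ is orthogonal with fixed space $\C$, and expanding the square with \eqref{eq:resistance} gives
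\[
\E\|\Pi z(k+1)\|^2=\E\|\Pi z(k)\|^2+\alpha q\,(\alpha/\bar\alpha-1)\,\E\|(I-T)z(k)\|^2 .
\]
The growth is therefore geometric whenever $\Pi z(0)\ne0$.\oprocend
\end{remark}

\section{Examples}\label{sec:examples}
Formula \eqref{eq:exact} is strictly increasing in $p$, in agreement with the simulations of \cite{source}. It depends on the graph only through the number of independent cycles per edge, $(M-N+1)/M$. For $N\ge3$ it equals $2N/(2N-p)$ on the cycle and $2N/(2N-p(N-2))$ on the complete graph. The latter tends to $2/(2-p)$ as $N$ grows, so on dense and very lossy networks the safe interval is almost twice as long as $(0,1)$. Table~\ref{tab:values} lists some values.

\begin{table}[ht]
\caption{The threshold \eqref{eq:exact} on three graphs with ten nodes.}
\label{tab:values}
\centering
\begin{tabular}{|l|c||c|c|c|}
\hline
Graph&$\bar R$&$p=0.2$&$p=0.5$&$p=0.8$\\
\hline
Cycle&$0.9$&$1.010$&$1.026$&$1.042$\\
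Petersen&$0.6$&$1.042$&$1.111$&$1.190$\\
Complete&$0.2$&$1.087$&$1.250$&$1.471$\\
\hline
\end{tabular}
\end{table}

\section{Conclusions and Future Directions}\label{sec:conclusions}
On graphs without bridges, packet losses enlarge the set of step sizes for which the R-ADMM converges on every convex problem, even in the presence of unbounded delays. Without delays, the almost sure threshold lies between two explicit bounds, which coincide when all edges have the same effective resistance. We have not determined the threshold for unequal resistances, for a fixed dimension $n$, or with delays. It also remains to decide whether every step size above \eqref{eq:exact} is unsafe.

\appendices

\section{Proof of Lemma \ref{lem:T}}\label{app:lemma}
The point $x_i(z)$ is a proximal map evaluated at a linear function of $z$, hence continuous. It is characterized by $g_i(z):=\sum_jz_{ji}-\rho d_ix_i(z)\in\partial f_i(x_i(z))$. Expanding \eqref{eq:T} gives
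\[
\|Tz-Tz'\|^2=\|z-z'\|^2-4\rho\sum_i\langle x_i(z)-x_i(z'),\,g_i(z)-g_i(z')\rangle,
\]
and (i) follows from the monotonicity of $\partial f_i$.

At a fixed point, $z_{ij}+z_{ji}=2\rho x_i=2\rho x_j$ on every edge. Hence the $x_i$ coincide and $\sum_ig_i=0$, so their common value is optimal. Conversely, take $g_i^*\in\partial f_i(x^*)$ with zero sum. By connectivity there is an antisymmetric $w$ with $\sum_jw_{ji}=g_i^*$. Then $z_{ij}=\rho x^*+w_{ij}$ satisfies $x_i(z)=x^*$ and $Tz=z$. This proves (ii).

The first two claims of (iii) are read from \eqref{eq:x} and \eqref{eq:T}. For the third, $(z-Tz)_{ij}=(z_{ij}+z_{ji})-2\rho x_i$, and both terms define vectors orthogonal to $\C$.\oprocendbis

\section{Proof of Proposition \ref{pr:general}}\label{app:general}
Let $\E_k$ denote expectation given the losses and delays before time $k$. Put $D_e(k)=1-L_e(k)$ and $s_e(k)=z_e(k)-y_e(k-\tau_e(k))$, so that $z_e(k+1)=z_e(k)-\alpha D_e(k)s_e(k)$. Each $z(k)$ takes finitely many values, so all expectations below are finite. Fix $z^*=Tz^*$.

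\subsubsection{Energy balance}
As in the passivity analysis of delayed channels \cite{anderson}, we count the energy of past packets together with that of the state:
\[
V_k=\sum_e\Big(\frac{\|z_e(k)-z_e^*\|^2}{\alpha q_e}+\sum_{\ell\ge1}\mathbb P[\tau_e\ge\ell]\,\|y_e(k-\ell)-z_e^*\|^2\Big).
\]
Let $Y_e=\E_k\|y_e(k-\tau_e(k))-z_e^*\|^2$. The conditional mean increment of the first term in the bracket is $Y_e-\|z_e(k)-z_e^*\|^2+(\alpha-1)\E_k\|s_e(k)\|^2$. The increment of the second is $\|y_e(k)-z_e^*\|^2-Y_e$. Since $\|y(k)-z^*\|\le\|z(k)-z^*\|$, we obtain
\begin{equation}\label{eq:energy}
\E_kV_{k+1}\le V_k+(\alpha-1)\,\E_k\|s(k)\|^2 .
\end{equation}

\subsubsection{Energy stored in the cycles}
Define
\[
\zeta_e(k)=\frac{z_e(k)-z_e^*}{\alpha q_e}+\sum_{\ell\ge1}\mathbb P[\tau_e\ge\ell]\,(y_e(k-\ell)-z_e^*),\qquad
H(\zeta)=\max_{w\in\C}\{2\langle\zeta,w\rangle-\|w\|_r^2\}.
\]
Replacing $z^*$ by $z^*+w$ turns $V_k$ into $V_k-2\langle\zeta(k),w\rangle+\|w\|_r^2$, which is nonnegative. Hence $\tilde V_k:=V_k-H(\zeta(k))\ge0$.

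The function $H$ is a quadratic form. It is unchanged by adding a vector of $\C^\perp$ to its argument, and it equals $\|\zeta_e\|^2/\Lambda_e(r)$ when $\zeta$ is supported on the single arc $e$. Moreover,
\[
\zeta_e(k+1)-\zeta_e(k)=(Tz(k)-z(k))_e-\Big(\frac{D_e(k)}{q_e}s_e(k)-\E_ks_e(k)\Big).
\]
The vector $Tz(k)-z(k)$ lies in $\C^\perp$ by Lemma~\ref{lem:T}(iii). The terms in the last bracket are conditionally centered and independent across arcs. Their conditional variances are
\[
q_e^{-1}\E_k\|s_e(k)\|^2-\|\E_ks_e(k)\|^2\ge(p_e/q_e)\,\E_k\|s_e(k)\|^2 .
\]
Therefore $\E_kH(\zeta(k+1))\ge H(\zeta(k))+\sum_e\frac{p_e}{q_e\Lambda_e(r)}\E_k\|s_e(k)\|^2$. Subtracting this from \eqref{eq:energy} gives, for every $\alpha>0$,
\begin{equation}\label{eq:descent}
\E_k\tilde V_{k+1}\le\tilde V_k-\sum_e\Big(1+\frac{p_e}{q_e\Lambda_e(r)}-\alpha\Big)\E_k\|s_e(k)\|^2 .
\end{equation}

\subsubsection{Convergence}
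By \eqref{eq:condition} and \eqref{eq:descent}, $\sum_k\E\|s(k)\|^2<\infty$. So $\sum_k\|s(k)\|^2$ and $\sum_k\E_k\|s(k)\|^2$ are almost surely finite. A nonnegative adapted sequence whose conditional mean increments are bounded by nonnegative, adapted, almost surely summable terms converges almost surely \cite{robbins}. By \eqref{eq:energy}, $V_k$ converges, and so $z(k)$ and $y(k)$ are bounded.

Next, $z(k+1)-z(k)\to0$, and hence $y(k+1)-y(k)\to0$. For any $\ell$ with $\mathbb P[\tau_e=\ell]>0$ we have $z_e(k)-y_e(k-\ell)\to0$, because $\E_k\|s_e(k)\|^2\to0$. The same limit then holds for every fixed $\ell\ge0$. Taking $\ell=0$ shows that all cluster points of $z(k)$ are fixed by $T$. Dominated convergence in $\ell$, using $\bar\tau_e<\infty$, gives $V_k-\|z(k)-z^*\|_r^2\to0$.

We finish as in \cite{bianchi,combettes}. Almost surely, $\|z(k)-z^*\|_r$ converges for all $z^*$ in a countable dense set of fixed points, hence for all fixed points. Choosing a cluster point as $z^*$ shows that $z(k)$ converges. Lemma~\ref{lem:T} then gives the convergence of the $x_i(k)$.\oprocendbis

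\section{Proof of Proposition \ref{pr:uniform}}\label{app:uniform}
Here $s(k)=z(k)-Tz(k)\in\C^\perp$ and $\alpha q\tilde V_k=\|\Pi(z(k)-z^*)\|^2$. By \eqref{eq:resistance}, the coefficients in \eqref{eq:descent} equal $1-\alpha/\Theta_p(R_e)\ge0$. Thus $\tilde V_k$ is a nonnegative supermartingale, and it converges almost surely.

Let $X_k(A)$ be the value of $\alpha q(\tilde V_{k+1}-\tilde V_k)$ when the set of arcs that deliver at time $k$ is $A$. Expanding the squares and using $\Pi s(k)=s(k)$,
\[
X_k(\mathcal A)-\sum_eX_k(\{e\})=\alpha^2\sum_e(1-\Pi_{ee})\|s_e(k)\|^2\ge\frac{\alpha^2(1-R_{\max})}{2}\|s(k)\|^2 .
\]
So, for a constant $c_0>0$, some set $A$ has $|X_k(A)|\ge c_0\|s(k)\|^2$. Each set occurs with conditional probability at least $\min(p,q)^{2M}$. Since the increments of $\tilde V_k$ tend to zero, the conditional Borel-Cantelli lemma forces $s(k)\to0$ almost surely.

By Lemma~\ref{lem:T}(iii), $s(k)=(I-T)\Pi z(k)$, so the cluster points of the bounded sequence $\Pi z(k)$ are fixed by $T$. As in Appendix~\ref{app:general}, $\Pi z(k)$ converges to one of them. Finally, $x_i(k)=x_i(\Pi z(k))$.\oprocendbis

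\section{Proof of Proposition \ref{pr:converse}}\label{app:converse}
We build a problem with many slowly rotating modes whose total energy grows in mean. The losses also spread this energy among the modes, which makes its relative fluctuations small and turns mean growth into almost sure growth. This use of redistribution is inspired by the model of \cite{bouchaud}. Expanding a Lyapunov exponent through stationary measures is an established technique, see \cite{sadel}. No result of these two papers is needed below.

We write $\bar z_i=d_i^{-1}\sum_jz_{ji}$, and $D$ or $D(k)$ for the diagonal matrix with entries $1-L_e(k)$. The spectral radius is denoted by $\spr$.

\subsubsection{Three scalar operators}
The graph has three nodes that are not cut vertices. This is clear for a cycle. Otherwise, take three leaves of a spanning tree containing all edges at a node of degree at least three. Label these nodes $1,2,3$, and let $Z_0=\emptyset$, $Z_1=\{1,3\}$, $Z_2=\{2,3\}$. For $c=0,1,2$ define on $\R^{\mathcal A}$
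\[
(T^{(c)}z)_{ij}=\begin{cases}-z_{ji}+2\bar z_i,&i\notin Z_c,\\-z_{ji},&i\in Z_c,\end{cases}\qquad S^{(c)}=I-T^{(c)} .
\]
Each $T^{(c)}$ is orthogonal, being a reflection at each node followed by a permutation. A vector $z$ is fixed exactly when $z_{ij}+z_{ji}=2\xi_i$ on all arcs, where $\xi_i=\bar z_i$ off $Z_c$ and $\xi_i=0$ on $Z_c$. Then $\xi$ is constant, and $z-\xi$ is antisymmetric with zero inflow off $Z_c$. Hence
\[
\ker S^{(c)}=\C\oplus\R\phi^c
\]
for a unit vector $\phi^c\perp\C$. Explicitly, $\phi^0_e=(2M)^{-1/2}$. For $c=1,2$ we have $\phi^c_{ij}=\varphi^c_j-\varphi^c_i$, where the potential $\varphi^c$ is harmonic off $Z_c$ and $\varphi^c_3=0<\varphi^c_c$. Put $\mu^c_e=(\phi^c_e)^2$. We need two facts.

\emph{(F1) $\mu^1\ne\mu^2$.} At each node other than $3$, $\varphi^1$ is at least its average over the neighbors. Hence every node $i$ is joined to $3$ by a path along which $\varphi^1$ does not increase. Otherwise, among the nodes reachable from $i$ by such paths, those of least potential would form a set closed under taking neighbors and not containing $3$. If $\mu^1=\mu^2$, summing along this path gives $\varphi^1_i\ge\varphi^2_i$, and by symmetry $\varphi^1=\varphi^2$. This function is then harmonic off node $3$, hence constant, a contradiction.

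Since $T^{(c)}$ is orthogonal, the complement of an invariant coordinate subspace is invariant. So $T^{(c)}$ is a direct sum of irreducible matrices, whose index sets we call \emph{blocks}.

\emph{(F2) Every block of $T^{(c)}$ contains an arc with $\mu^c_e>0$.} This is trivial for $c=0$. For $c=1,2$, suppose that $\phi^c$ vanishes on a block, and take a connected component of the subgraph formed by its edges. The potential is constant there, so the component misses a node of $Z_c$ and contains a node outside $Z_c$. With each node $i\notin Z_c$ it contains all edges at $i$, because $T^{(c)}_{ij,li}\neq0$ for $l\ne j$. Thus every path from the component to the missed node passes through the other node of $Z_c$. That node is then a cut vertex, a contradiction.

\subsubsection{Choice of the step size}
Let $0<\alpha<1/q$, and note that $\Theta_p(\bar R)<1/q$. Set $\eta=\alpha q$ and $\gamma=\alpha p/(1-\eta)$. Dropping the index $c$, define $F=I-\eta S$ and
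\[
K_{ee'}=\eta(1-\eta)\sum_{k\ge0}\big((F^kS)_{ee'}\big)^2 .
\]
We have $\|Fz\|^2=\|z\|^2-\eta(1-\eta)\|Sz\|^2$. So $F$ is a strict contraction on $\ran S=(\ker S)^\perp$, and $K$ is continuous in $\alpha$. Telescoping this identity shows that column $e$ of $K$ sums to $\Pi_{ee}-\mu_e$. The same argument for the transpose gives the same sum for row $e$. Hence row $e$ and column $e$ of $\hat K=K+\mu\mu^\top$ both sum to $\Pi_{ee}$. Moreover, $K$ has the same blocks as $T^{(c)}$, and the term $k=0$ makes it irreducible on each.

When $\spr(\gamma K)<1$, put
\[
v=(I-\gamma K)^{-1}\mu,\qquad G=\gamma\mu^\top v .
\]
By (F2) all entries of $v$ are positive. If $G\le1$, then $\gamma\hat Kv=v-\mu+G\mu\le v$. Using $t\ge1+\log t$ and the equality of row and column sums,
\[
2M\ge\gamma\sum_{e,e'}\hat K_{ee'}\frac{v_{e'}}{v_e}\ge\gamma\sum_{e,e'}\hat K_{ee'}=\gamma M(1+\bar R),
\]
which is equivalent to $\alpha\le\Theta_p(\bar R)$. So $G>1$ whenever $\alpha>\Theta_p(\bar R)$ and $G$ is defined.

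We claim that the conditions
\begin{equation}\label{eq:choice}
\max_c\spr(\gamma K^{(c)})<1,\qquad\kappa:=\eta(1-\eta)\Big(\frac{G_0}{2}+\frac{G_1+G_2}{4}-1\Big)>0
\end{equation}
hold on a nonempty open interval $\mathcal I$ with $\inf\mathcal I\le\Theta_p(\bar R)$. The first condition holds for small $\alpha$. Let $\alpha_f$ be the first value at which it fails, or $1/q$ if there is none.
\begin{itemize}
\item If $\alpha_f>\Theta_p(\bar R)$, take $\mathcal I=(\Theta_p(\bar R),\alpha_f)$.
\item Otherwise, at $\alpha_f$ some block of some $\gamma K^{(c)}$ has spectral radius one. By the Perron-Frobenius theorem and (F2), the series $G_c=\gamma\sum_{j\ge0}\mu^\top(\gamma K)^j\mu$ diverges there. By Fatou's lemma $G_c\to\infty$ as $\alpha\uparrow\alpha_f$, and we take $\mathcal I$ just below $\alpha_f$.
\end{itemize}

The determinants of the finitely many maps $I-\alpha\Pi DS^{(c)}$ on $\C^\perp$ are nonzero polynomials in $\alpha$. Lowering the right end of $\mathcal I$, we may assume that all these maps are invertible for $\alpha\in\mathcal I$. From now on $\alpha\in\mathcal I$ is fixed.

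\subsubsection{The scalar residuals}
For each $c$ consider
\begin{equation}\label{eq:fast}
s(k+1)=(I-\alpha SD(k))s(k)=Fs(k)-\alpha S(D(k)-qI)s(k).
\end{equation}
The noise terms are uncorrelated across times and arcs. So the second moments $v_e(k)=\E s_e(k)^2$ satisfy
\begin{equation}\label{eq:moments}
v_e(k)=\big((F^ks(0))_e\big)^2+\alpha^2pq\sum_{l<k}\sum_{e'}\big((F^{k-1-l}S)_{ee'}\big)^2v_{e'}(l).
\end{equation}
Let $s(0)\in\ran S$ and $v^\circ_e=\sum_k((F^ks(0))_e)^2<\infty$. Since $\alpha^2pq=\gamma\eta(1-\eta)$, each partial sum $\Sigma$ of $\sum_kv(k)$ satisfies $\Sigma\le v^\circ+\gamma K\Sigma$. Hence the series converges, and its sum is $(I-\gamma K)^{-1}v^\circ$. In particular, there is a $k_0$ such that for all three values of $c$
\begin{equation}\label{eq:contract}
\E\|s(k_0)\|^2\le\tfrac1{32}\|s(0)\|^2\qquad\text{for all }s(0)\in\ran S .
\end{equation}

\emph{(F3) If $z(k+1)=z(k)-\alpha\Pi D(k)Sz(k)$ and $0\ne z(0)\in\C^\perp$, then $Sz(k)\to0$ almost surely, and $\liminf\|z(k)\|>0$ with positive probability.} Indeed, $s(k)=Sz(k)$ obeys \eqref{eq:fast}, which gives the first claim. The martingale $\phi^\top z(k)$ is bounded in $L^2$, and its limit has second moment
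\[
(\phi^\top z(0))^2+\alpha^2pq\,\mu^\top(I-\gamma K)^{-1}v^\circ .
\]
The first term is positive if $s(0)=0$. Otherwise the second is positive, by (F2).

Now start the three recursions \eqref{eq:fast} at $\phi^0,\phi^1,\phi^2$, driven by the same losses. Reversing the order of the random factors does not change their joint law at a given time. The reversed products are Cauchy in $L^2$, by \eqref{eq:contract} and because $SD\phi\in\ran S$. So the triple converges in law, with its second moments, to a limit $(\psi^0,\psi^1,\psi^2)$. We have $\phi^\top\psi=1$, since $\phi^\top S=0$. Letting $k\to\infty$ in \eqref{eq:moments} gives $\E\psi_e^2=v_e$.

With $D$ independent of the $\psi^c$, define
\[
\chi_c=\alpha(\phi^c)^\top D\psi^c,\qquad\chi_\pm=\frac{\chi_1\pm\chi_2}{2},\qquad\beta=\frac{\E\chi_-^2}{2},\qquad\beta'=\frac{\E(\chi_0-\chi_+)^2}{2}.
\]
Then $\E\chi_c^2=\eta^2+\eta(1-\eta)G_c$, and therefore
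\begin{equation}\label{eq:kappa}
\kappa=\tfrac12\E(\chi_0^2+\chi_+^2+\chi_-^2)-\eta .
\end{equation}
Since $\E\psi^c=\phi^c$, we have $\E[\chi_-\,|\,D]=\frac\alpha2\sum_eD_e(\mu^1_e-\mu^2_e)$. So $\beta>0$ by (F1).

\subsubsection{A test function}
Let $m-1$ be a prime congruent to $1$ modulo $4$; there are arbitrarily large such $m$. Paley's construction \cite{paley} gives a symmetric $m\times m$ matrix $J$ with $J^2=I$, zero diagonal, and off-diagonal entries $\pm(m-1)^{-1/2}$. Let $\Omega$ be a positive diagonal $m\times m$ matrix. For $u=(a,b)\in\R^m\times\R^m$ and smooth $g$ define
\[
\mathcal Bu=(\Omega b,-\Omega a),\qquad\Delta(u)=\big(\chi_0\Omega b,\;-(\chi_+I+\chi_-J)\Omega a\big),
\]
\[
\mathcal L_\Omega g(u)=\frac\eta2\langle\nabla g(u),\mathcal B^2u\rangle+\frac12\E\langle\Delta(u),\nabla^2g(u)\Delta(u)\rangle .
\]
Let $\mathbb T$ be the torus of independent rotations of the $m$ planes $u_j=(a_j,b_j)$. Let $\overline{\mathcal L}_\Omega g(u)$ be the average of $\mathcal L_\Omega g$ over the $\mathbb T$-orbit of $u$.

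Take first $\Omega=I$ and $\|u\|=1$. Put $t_j=\|u_j\|^2$ and $o_j=(1-t_j)/(m-1)$, so that $\sum_jt_j=\sum_jo_j=1$. Over an orbit, $a_j^2$ and $b_j^2$ have mean $t_j/2$, and $a_j^2b_j^2$ has mean $t_j^2/8$. The variable $(Ja)_j$ is centered, is independent of $u_j$, and has variance $o_j/2$. By \eqref{eq:kappa}, $\E\|\Delta_j\|^2-\eta t_j$ therefore has mean $\kappa t_j+\beta(o_j-t_j)$. Also,
\[
\langle u_j,\Delta_j\rangle=b_j\big[(\chi_0-\chi_+)a_j-\chi_-(Ja)_j\big].
\]
The product of two such terms with different indices has mean zero, by the symmetry $b_j\mapsto-b_j$. The mean of $4\E\langle u_j,\Delta_j\rangle^2$ is $\Gamma_j=\beta't_j^2+2\beta t_jo_j$. So, for $g$ a smooth function of $t_1,\dots,t_m$,
\begin{equation}\label{eq:generator}
\overline{\mathcal L}_Ig=\sum_j\big(\kappa t_j+\beta(o_j-t_j)\big)\frac{\partial g}{\partial t_j}+\frac12\sum_j\Gamma_j\frac{\partial^2g}{\partial t_j^2}.
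\end{equation}
Let $Y=\sum_jt_j^2$ and $\Gamma=\sum_j\Gamma_j\le\beta'Y+2\beta/(m-1)$. Then
\begin{equation}\label{eq:log}
\overline{\mathcal L}_I\log\|u\|^2=\kappa-\frac\Gamma2\ge\kappa-\frac{\beta'Y}{2}-\frac{\beta}{m-1}.
\end{equation}

To cancel the term in $Y$, let $h(u)=\sum_j\Phi(\|u_j\|^2/\|u\|^2)$, where $\Phi'(t)=\log(1+mt)$. Writing $\ell_j=\log(1+mt_j)$, \eqref{eq:generator} gives
\[
\overline{\mathcal L}_Ih=\sum_j\ell_j\big[\beta(o_j-t_j)+t_j\Gamma-\Gamma_j\big]+\frac12\sum_{j,l}\Phi''(t_j)(\mathbf 1_{j=l}-t_j)^2\Gamma_l .
\]
We bound the terms separately.
\begin{itemize}
\item From $t_j\log(1+m)\le\ell_j\le mt_j$ we get $\sum_j\ell_jo_j\le2$ and $\sum_j\ell_jt_j\ge Y\log(1+m)$.
\item We have $\sum_j\ell_jt_j(Y-t_j)=-\frac12\sum_{j,l}t_jt_l(\ell_j-\ell_l)(t_j-t_l)\le0$. Hence $\sum_j\ell_j(t_j\Gamma-\Gamma_j)\le\frac{2\beta}{m-1}\sum_j\ell_jt_j\le4\beta$.
\item Since $t\,\Phi''(t)\le1$, the second-order term is at most $\frac12\sum_j(\beta't_j+2\beta o_j+t_j\Gamma)\le\beta'+2\beta$.
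\end{itemize}
Altogether, $\overline{\mathcal L}_Ih\le-\beta Y\log(1+m)+\beta'+8\beta$. Combining this with \eqref{eq:log}, the function
\[
g(u)=\log\|u\|^2-\frac{\beta'}{2\beta\log(1+m)}\,h(u)
\qquad\text{satisfies}\qquad
\overline{\mathcal L}_Ig\ge\kappa-\frac{\beta}{m-1}-\frac{\beta'(\beta'+8\beta)}{2\beta\log(1+m)} .
\]
The constants $\kappa,\beta,\beta'$ do not depend on $m$. Fix $m$ so large that this lower bound is positive. By continuity we can then fix $\Omega$ near $I$, with rationally independent diagonal entries, such that
\begin{equation}\label{eq:positive}
\min_{\|u\|=1}\overline{\mathcal L}_\Omega g(u)>0 .
\end{equation}

\subsubsection{The costs}
Let $n=2m$ and write $x=(x',x'')\in\R^m\times\R^m$. Let $Q_1=(I+J)/2$ and $Q_2=(I-J)/2$, which are complementary orthogonal projections. For $c=1,2$ the current $\iota_c=\sum_l\phi^c_{l3}$ is nonzero, since $\varphi^c$ is not constant. Define
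\[
B=\sqrt{M/2}\;(\iota_1Q_1+\iota_2Q_2)^{-1}\Omega .
\]
For small $\delta\ge0$, let $P_1,P_2,P_3$ be the orthogonal projections onto $\{Q_1x''=0\}$, $\{Q_2x''=0\}$ and $\{x''=\delta Bx'\}$, respectively. Let $P_i=I$ at the other nodes. For $\delta>0$ our costs are the positive definite forms
\[
f_i(x)=\frac{\rho d_i}{2}\,x^\top(\tilde P_i^{-1}-I)x,\qquad\tilde P_i=(1-2\delta^3)P_i+\delta^3I .
\]
Then $\rho x_i(z)=\tilde P_i\bar z_i$, so $T=T_\delta+O(\delta^3)$, where $(T_\delta z)_{ij}=-z_{ji}+2P_i\bar z_i$. The matrix $T_\delta$ is orthogonal and fixes $\C$ pointwise. Put $S_\delta=I-T_\delta$. Constants below may depend on everything except $\delta$ and the state.

By Lemma~\ref{lem:T}(iii), $\Pi z(k)$ evolves autonomously and determines $x(k)$. We therefore work on $\C^\perp$, where one step of the algorithm is the linear map
\begin{equation}\label{eq:step}
z^+=z-\alpha\Pi Ds+O(\delta^3)\|z\|,\qquad s=S_\delta z .
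\end{equation}
At $\delta=0$ this is a direct sum of copies of the three scalar iterations in (F3). Type $0$ acts on $x'$, and type $c=1,2$ acts on $Q_cx''$. So for small $\delta$ the maps \eqref{eq:step} and their inverses are uniformly bounded. The kernel of $S_0$ in $\C^\perp$ is the range of the isometry
\[
U_0(a,b)=(\phi^0\otimes a,\;\phi^1\otimes Q_1b+\phi^2\otimes Q_2b).
\]

The derivative of $P_3$ at $\delta=0$ is $(x',x'')\mapsto(B^\top x'',Bx')$. At $z=U_0(a,b)$ we have $\bar z_3=\big(a/\sqrt{2M},\,(\iota_1Q_1+\iota_2Q_2)b/d_3\big)$. Since $\sum_j\phi^c_{3j}=-\iota_c$, the choice of $B$ gives
\[
U_0^\top\frac{dT_\delta}{d\delta}\Big|_{\delta=0}U_0=\mathcal B .
\]
The spectral projection $\mathcal P_\delta$ of $T_\delta|_{\C^\perp}$ for the group of eigenvalues near $1$ is orthogonal, and it is analytic in $\delta$ \cite[Ch.~II]{kato}. Thus $U_\delta=\mathcal P_\delta U_0(U_0^\top\mathcal P_\delta U_0)^{-1/2}=U_0+O(\delta)$ is an isometry onto its range. Using $S_0U_0=0$ and $U_0^\top S_0=0$, we find
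\begin{equation}\label{eq:rotation}
U_\delta^\top T_\delta=O_\delta U_\delta^\top,\qquad O_\delta=U_\delta^\top T_\delta U_\delta=I+\delta\mathcal B+\delta^2\mathcal B_2+O(\delta^3).
\end{equation}
Since $O_\delta$ is orthogonal, $\mathcal B_2-\mathcal B^2/2$ is skew-symmetric.

\subsubsection{Stationary measures}
The direction $z/\|z\|$ is a Feller Markov chain on the unit sphere of $\C^\perp$, so it has an ergodic stationary law $\nu_\delta$. We claim that, for some $\theta\in(2,3]$,
\begin{equation}\label{eq:tight}
\int\|S_\delta z\|^\theta\,d\nu_\delta=O(\delta^\theta).
\end{equation}

At $\delta=0$ the ratio $\|s(k_0)\|/\|s(0)\|$ is bounded by a constant. So \eqref{eq:contract} gives $\E\|s(k_0)\|^\theta\le\|s(0)\|^\theta/16$ for some $\theta\in(2,3]$. Let $W(z)=\|S_0z\|^\theta$ on the unit sphere, and let $\mathsf P_\delta$ be the $k_0$-step transition operator of the chain.

Starting from a unit vector $z$, the state after $k_0$ steps differs by $O(\delta)$ from its value at $\delta=0$, and by $O(\|S_0z\|+\delta)$ from $z$. If $W(z)\le\varepsilon_0$, with $\varepsilon_0$ and $\delta$ small, the $\theta$-th power of its norm is thus at least $1/2$. Using $(t+t')^\theta\le4(t^\theta+t'^\theta)$, we get
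\[
\mathsf P_\delta W\le W/2+C\delta^\theta\qquad\text{on }\{W\le\varepsilon_0\}.
\]
Hence $\tilde W=\min(W,\varepsilon_0)$ satisfies $\mathsf P_\delta\tilde W\le\tilde W+C\delta^\theta$ everywhere.

In particular, the open sets $\{\mathsf P_0^l\tilde W<\varepsilon_0\}$ increase with $l$. They cover the sphere by (F3). By compactness and continuity in $\delta$, there are $l\ge1$ and $\varrho\in[1/2,1)$ such that $\mathsf P_\delta^l\tilde W\le\varrho\varepsilon_0$ everywhere, for all small $\delta$. On $\{W\le\varepsilon_0\}$ we also have $\mathsf P^l_\delta\tilde W\le\tilde W/2+lC\delta^\theta$. Therefore
\[
\mathsf P^l_\delta\tilde W\le\varrho\tilde W+lC\delta^\theta
\]
on the whole sphere. Integrating gives $\int\tilde W\,d\nu_\delta=O(\delta^\theta)$. This proves \eqref{eq:tight}, because $W$ is bounded and $S_\delta-S_0=O(\delta)$.

\subsubsection{The growth rate is positive}
Let $z$ have law $\nu_\delta$, let $D$ be independent of $z$, and put
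\[
u=U_\delta^\top z,\qquad s=S_\delta z,\qquad\lambda_\delta=\E\log\|z^+\| .
\]
Note that $\|z-U_\delta u\|=O(\|s\|+\delta)$. By \eqref{eq:tight}, along some sequence $\delta\to0$ the pair $(u,s/\delta)$ converges in law to a pair $(\hat u,\hat s)$ with $\|\hat u\|=1$. Moreover, $\|s/\delta\|^2$ is uniformly integrable. All limits below are taken along this sequence.

Let $\sigma\in\{0,1\}$. Let $\tilde g$ be smooth on $\R^{2m}\setminus\{0\}$, with $\tilde g(u)-\sigma\log\|u\|^2$ homogeneous of degree zero. Consider the function of $z$ equal to $\tilde g(U_\delta^\top z)$ if $\|U_\delta^\top z\|\ge\|z\|/2$, and to $\sigma\log\|z\|^2$ otherwise. It differs from $\sigma\log\|z\|^2$ by a bounded function of $z/\|z\|$. Its increment over one step is thus bounded and, by stationarity, has mean $2\sigma\lambda_\delta$.

For a small fixed $\varepsilon_1$, the event $\|s\|>\varepsilon_1$ has probability $O(\delta^\theta)$. Off this event we apply Taylor's formula to $u^+-u=-\alpha U_\delta^\top Ds+O(\delta^3)$. By \eqref{eq:rotation}, the mean of $u^+-u$ given $z$ is $\eta(O_\delta-I)u+O(\delta^3)$. Since $\E\|s\|^3=O(\delta^\theta)$, we obtain
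\begin{equation}\label{eq:expansion}
2\sigma\lambda_\delta=\eta\,\E\langle\nabla\tilde g(u),(\delta\mathcal B+\delta^2\mathcal B_2)u\rangle+\frac{\alpha^2}{2}\,\E\langle U_\delta^\top Ds,\nabla^2\tilde g(u)\,U_\delta^\top Ds\rangle+O(\delta^\theta),
\end{equation}
with both expectations restricted to $\|s\|\le\varepsilon_1$.

\emph{The law of $\hat u$.} Take $\sigma=0$, divide by $\delta$ and pass to the limit. This gives $\E\langle\nabla\tilde g(\hat u),\mathcal B\hat u\rangle=0$ for every smooth function on the sphere. So the law of $\hat u$ is invariant under the flow $\exp(t\mathcal B)$. By Kronecker's theorem this flow is dense in $\mathbb T$, and the law is $\mathbb T$-invariant.

\emph{The law of $\hat s$.} By \eqref{eq:step}, $S_\delta z^+=(I-\alpha S_\delta D)s+O(\delta^3)$, while $z^+-z\to0$ in probability. Stationarity then shows that the law of $(\hat u,\hat s)$ is invariant under
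\[
(\hat u,\hat s)\mapsto(\hat u,(I-\alpha S_0D)\hat s).
\]
By \eqref{eq:rotation}, $U_0^\top\hat s=-\mathcal B\hat u$. Since $\hat s\in\C^\perp$, this means $\hat s+U_0\mathcal B\hat u\in\ran S_0$. Iterate the map above with independent copies of $D$. The component in $\ran S_0$ tends to zero by \eqref{eq:contract}. In the component $-U_0\mathcal B\hat u$, each $\phi^c$ is replaced in the limit by $\psi^c$. So, jointly in law with $\hat u=(\hat a,\hat b)$,
\[
\hat s=\big(-\psi^0\otimes\Omega\hat b,\;\psi^1\otimes Q_1\Omega\hat a+\psi^2\otimes Q_2\Omega\hat a\big),
\]
where the $\psi^c$ are independent of $\hat u$. Since $\chi_1Q_1+\chi_2Q_2=\chi_+I+\chi_-J$, it follows that $-\alpha U_0^\top D\hat s=\Delta(\hat u)$.

Finally, use \eqref{eq:expansion} with $\tilde g=g$ and $\sigma=1$. The $j$-th block of $\nabla g(u)$ is $u_j$ times a $\mathbb T$-invariant scalar. Hence $\langle\nabla g(u),\mathcal Bu\rangle=0$, and $\langle\nabla g(u),Au\rangle$ has orbit average zero for every skew-symmetric $A$. In the limit we may therefore replace $\mathcal B_2$ by $\mathcal B^2/2$. By uniform integrability and \eqref{eq:positive},
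\[
\lim\frac{2\lambda_\delta}{\delta^2}=\E\,\mathcal L_\Omega g(\hat u)=\E\,\overline{\mathcal L}_\Omega g(\hat u)>0 .
\]

\subsubsection{Divergence of the primal variables}
Under $\nu_\delta$, the block $x'$ of $\rho x_1(z)$ converges in law to $\hat a/\sqrt{2M}$, and $\E\|\hat a\|^2=1/2$. So we can fix $\delta>0$ with $\lambda_\delta>0$ and $\int\|x(z)\|^2d\nu_\delta>0$.

By the ergodic theorem, for $\nu_\delta$-almost every $z(0)$ two things hold almost surely. First, $k^{-1}\log\|z(k)\|\to\lambda_\delta$. Second, the time averages of $\|x(k)\|^2/\|z(k)\|^2$ have a positive limit. For such a $z(0)$,
\[
\limsup_{k\to\infty}k^{-1}\log\|x(k)\|=\lambda_\delta>0 .
\]
For a fixed loss sequence, $x(k)$ is linear in $z(0)\in(\R^n)^{\mathcal A}$. The initial conditions with $\limsup k^{-1}\log\|x(k)\|\le0$ thus form a subspace. We have just shown that this subspace is almost surely proper, hence of Lebesgue measure zero. Fubini's theorem completes the proof.\oprocendbis

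\end{document}
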